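# The Computational Transition of the Antiferromagnetic Ising Model Survives Small Multi-Spin and Quantum Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** On graphs of maximum degree $\Delta$, the partition function of the Ising antiferromagnet is easy to approximate in the uniqueness region of the $\Delta$-regular tree and NP-hard to approximate outside it. The algorithms that reach this threshold use properties special to two classical spins. We prove that the coincidence of the two thresholds is nevertheless stable.

Fix $\Delta\ge3$ and an Ising antiferromagnet with finite coupling and field, and perturb its local weights by a sufficiently small amount. The tree threshold moves, and the computational threshold moves exactly with it. Strictly inside the new uniqueness region there is an FPTAS on all graphs of maximum degree $\Delta$. Strictly outside it, approximation within an exponential factor is impossible unless NP = RP. This holds for $q$-spin systems whose additional spins have small activity. It also holds for small real two-local quantum perturbations, including the strongly anisotropic XXZ antiferromagnet. The proof shows that the error a cycle introduces into the tree recursion is smaller than the influence that the same cycle destroys.

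## 1 Introduction

For the antiferromagnetic Ising model, the complexity of approximate counting is governed by a phase transition on the infinite $\Delta$-regular tree $\mathbb T_\Delta$. In the interior of the uniqueness region, Weitz's method [Wei] gives an FPTAS [SST, LLY]. In the non-uniqueness region the problem is hard, as shown by Galanis, Štefankovič and Vigoda [GSV16] at zero field and by Sly and Sun [SS] for all fields. Both papers build on Sly's reduction [Sly10].

The question motivating [GSV16] is which other models behave in this way. With three or more spins, Weitz's reduction from graphs to trees is unavailable, and the tree need not be the worst graph [Sly08]. A quantum model need not even have positive weights. We show that the phenomenon holds in a whole neighborhood of the Ising model, containing systems of both kinds.

Our setup is as follows. Let $\Omega$ be a probability space with a measure-preserving involution $\omega\mapsto\bar\omega$. Each edge $uv$ of a simple graph $G=(V,E)$ carries an independent sample from $\Omega$, seen as $\omega_{uv}$ from $u$ and as $\omega_{vu}=\bar\omega_{uv}$ from $v$. A *perturbation* $g$ consists of bounded measurable functions $g_k:\{\pm1\}\times\Omega^k\to\mathbb R$, for $0\le k\le\Delta$, symmetric in their last $k$ arguments. For $J>0$ and $h\in\mathbb R$, the system $(J,h,g)$ has partition function

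$$Z_G=\sum_{\sigma\in\{\pm1\}^V}\mathbb E\exp\Big(-J\sum_{uv\in E}\sigma_u\sigma_v+h\sum_v\sigma_v+\sum_v g_{\deg v}\big(\sigma_v,(\omega_{vu})_{u\sim v}\big)\Big).$$

We write $n=|V|$ and $\|\cdot\|$ for the supremum norm. In algorithmic statements, the model parameters are fixed and polynomial-time computable.

When $\|g\|$ is small, the tree recursion has a unique translation-invariant fixed point. Let $\Lambda$ be the eigenvalue of largest modulus of its derivative there (Lemma 1).

**Theorem 1.** *Let $\Delta\ge3$ and let $\mathcal C\subset(0,\infty)\times\mathbb R$ be compact. There is $\eta>0$ such that the following hold for every $(J,h)\in\mathcal C$, every $\Omega$ and every $g$ with $\|g\|\le\eta$.*

1. *If $|\Lambda|<1$, uniqueness holds on $\mathbb T_\Delta$. If moreover $\Omega$ is finite, $Z_G$ has an FPTAS on graphs of maximum degree $\Delta$.*
2. *If $|\Lambda|>1$, uniqueness fails on $\mathbb T_\Delta$. Moreover, there is $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates $Z_G$ within a factor $e^{cn}$ on $\Delta$-regular graphs.*

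The constant $\eta$ does not depend on the distance of $|\Lambda|$ from $1$. A continuity argument would leave an undecided window around the Ising threshold, and the theorem closes that window.

The first application is to $q$-spin systems. Such a system has a symmetric interaction matrix $A$, activities $\lambda_i\ge0$, and partition function $\sum_{i\in[q]^V}\prod_v\lambda_{i_v}\prod_{uv\in E}A_{i_ui_v}$.

**Theorem 2.** *Fix $\Delta,q\ge3$, $B\in(0,1)$, $\lambda>0$ and $A_{\max}>1$. There is $\varepsilon>0$ with the following property. Suppose that the entries of $A$ lie in $[0,A_{\max}]$ and that*

$$|A_{11}-B|,\ |A_{22}-B|,\ |A_{12}-1|,\ |\lambda_1-\lambda|,\ |\lambda_2-1|,\ \lambda_3,\dots,\lambda_q\ \le\ \varepsilon .$$

*Let $\Lambda$ be the leading eigenvalue of the linearized tree recursion at the fixed point that continues the Ising one. If $|\Lambda|<1$, there is an FPTAS on graphs of maximum degree $\Delta$. If $|\Lambda|>1$, the hardness conclusion of Theorem 1 holds.*

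For every $q$ and $\Delta$, this gives an open set of $q$-spin systems in which the tree threshold separates easy from hard. It includes antiferromagnetic Blume–Capel models with a strongly suppressed zero spin, and antiferromagnetic Potts models with two strongly favored colors.

The second application is quantum. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. Let $U$ be a real symmetric one-qubit operator, and $W$ a real symmetric two-qubit operator invariant under exchanging the qubits. Put

$$H_G=\sum_{uv\in E}(\mathsf Z_u\mathsf Z_v+W_{uv})+\sum_vU_v,\qquad Z_G(\beta)=\operatorname{Tr}\exp\Big(h\sum_v\mathsf Z_v-\beta H_G\Big).$$

**Theorem 3.** *For every $\Delta\ge3$ and $h\in\mathbb R$ there is $\varepsilon>0$ such that, whenever $U$ and $W$ have operator norm at most $\varepsilon$, there is $\beta_c\in(0,\infty)$ with the following properties on graphs of maximum degree $\Delta$.*

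1. *For $0<\beta<\beta_c$, $Z_G(\beta)$ has an FPTAS.*
2. *For $\beta>\beta_c$, there is $c>0$ such that $Z_G(\beta)$ cannot be approximated within $e^{cn}$ in randomized polynomial time, unless NP = RP.*

*The number $\beta_c$ is the tree uniqueness threshold of the classical representation in Lemma 4.*

The choice $W=\frac\varepsilon2(\mathsf{XX}+\mathsf{YY})$ gives the XXZ antiferromagnet, whose usual path integral has negative weights on non-bipartite graphs. The threshold does not depend on the representation. Just above $\beta_c$, bipartite expanders of large girth have Néel order (Section 5), and uniqueness excludes this below $\beta_c$.

We do not treat the critical case $|\Lambda|=1$ or perturbations of the hard-core model, and we do not compute $\eta$ or $\varepsilon$.

### 1.1 Related work

For multi-spin antiferromagnets, hardness under conditions on the dominant phases is proved in [GSV15]. Recent algorithms approach the tree threshold of the Potts model as the degree grows [Opt]. For two spins, the critical case is now known to be tractable [CCYZ, CJMYZ].

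For quantum systems, efficient algorithms are known at sufficiently high temperature [CS, MH], and at low temperature for stable perturbations of classical lattice models [HM], using the theory of [BKU]. Vuong [Vuo] gives a computational phase diagram for the transverse-field Ising model with general interaction matrices, with hard instances built from Curie–Weiss gadgets. The results here locate the transition at each fixed degree.

Our proof uses Weitz's telescoping identity, the Ising potential of [SST, LLY], recursive couplings as in [GMP, CZ], and the passage from real contraction to zero-freeness as in [PeR]. Obtaining a gadget from the local structure of expanders follows [MMS, SS], although their correlation inequalities are unavailable here. Removing small signs by averaging is related in spirit to [BLMT].

## 2 Proof Outline

Put $d=\Delta-1$ and fix a base point $(J_0,h_0)$ with $J_0>0$. A system is *$\eta$-close* if $|J-J_0|,|h-h_0|,\|g\|\le\eta$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\Delta,J_0,h_0$. All lemmas about $\eta$-close systems assume that $\eta$ is sufficiently small in terms of these three numbers.

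A *pin* is a pair $p=(s,\omega)\in\{\pm1\}\times\Omega$. Placed on a dangling half-edge at $u$, it contributes the factor $e^{-Js\sigma_u}$ and supplies the argument $\bar\omega$ to $g$ at $u$.

A *message* is a bounded measurable function $M$ of a pin, defined up to an additive constant. We normalize it to have mean zero, with $s$ uniform. Let $\mathbf s$ be the message $(s,\omega)\mapsto s$, and put

$$y(M)=\mathbb E[\mathbf sM],\qquad M^\perp=M-y(M)\mathbf s .$$

The tree recursion is

$$F(M_1,\dots,M_d)(s,\omega)=\log\sum_{b=\pm1}\mathbb E\exp\Big(-Jsb+hb+g_\Delta(b,\bar\omega,\omega_1,\dots,\omega_d)+\sum_kM_k(b,\omega_k)\Big),\tag{1}$$

where the expectation is over $\omega_1,\dots,\omega_d$. We write $F(M)$ for $F(M,\dots,M)$. *Uniqueness* means that the message at the root of a $d$-ary tree becomes independent of the pins at the leaves as the depth grows.

For the base Ising model, (1) sends $(y_k\mathbf s)_{k\le d}$ to $f(h_0+\sum_ky_k)\,\mathbf s$, where

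$$f(x)=\frac12\log\frac{\cosh(x-J_0)}{\cosh(x+J_0)} .$$

Let $y^*$ be the fixed point of the decreasing map $f_d(y)=f(h_0+dy)$, and put $\Lambda_0=f_d'(y^*)<0$.

**Lemma 1.** *For an $\eta$-close system, $M\mapsto F(M)$ has a unique fixed point $M^*=y^*\mathbf s+O(\eta)$. Its derivative there is $K=\Lambda_0\,\mathbf s\otimes y+O(\eta)$. This operator has a simple real eigenvalue $\Lambda=\Lambda_0+O(\eta)$, and the rest of its spectrum is $O(\eta)$. It has an eigenvector $e=\mathbf s+O(\eta)$ and an eigenfunctional $\ell=y+O(\eta)$ for $\Lambda$, with $\ell(e)=1$.*

**Lemma 2.** *Suppose that an $\eta$-close system has $|\Lambda|<1$. Then uniqueness holds. Moreover, there is $\varepsilon>0$, depending on the system, such that $Z_G\ne0$ on all graphs of maximum degree $\Delta$ after any complex change of $J$ and $g$ by at most $\varepsilon$.*

Lemma 2 is the main step. For two spins, the tree recursion extends exactly to graphs with cycles. After a perturbation it extends with an error $O(\eta\tau)$, where $\tau$ measures how strongly the neighbors of a deleted vertex still influence one another. Near the threshold there is no fixed slack to absorb this error.

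However, an influence that travels from one neighbor to another arrives at a vertex that has lost an edge, and at such a vertex the recursion contracts by a fixed amount. This saves a constant multiple of $\tau$. We collect the saving by bounding a weighted total influence, in which vertices with missing edges count for more.

**Lemma 3.** *Suppose that $\Lambda_0=-1$ and an $\eta$-close system has $|\Lambda|>1$. Then the conclusions of Theorem 1(2) hold.*

**Lemma 4.** *Let $\eta>0$.*

1. *For small enough $\varepsilon$, the partition function in Theorem 2 equals, up to explicit factors per vertex and per edge, that of a system with finite $\Omega$ which is $\eta$-close to $(-\frac12\log B,\frac12\log\lambda)$. The two systems have the same $\Lambda$.*
2. *Given $\beta_1$, for small enough $\varepsilon$ the function $Z_G(\beta)$ of Theorem 3 is the partition function of a system $(\beta,h,g_\beta)$ for all complex $|\beta|<2\beta_1$. Here $g_\beta$ is holomorphic in $\beta$, real for real $\beta$, and $\|g_\beta\|\le\eta$.*

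*Proofs of Theorems 1, 2 and 3.* By taking a finite subcover, the lemmas hold with a single $\eta$ on any compact set of base points.

*Hardness.* Let $|\Lambda|>1$, so that $|\Lambda_0|\ge1$. If $|\Lambda_0|=1$, apply Lemma 3.

If $|\Lambda_0|>1$, then for some $c>0$ the base Ising model cannot be approximated within $e^{cn}$ on $\Delta$-regular graphs unless NP = RP [SS, GSV15]. The perturbation changes $\log Z_G$ by $O(\eta n)$, so hardness persists. For non-uniqueness, fix a small $\theta>0$. The base recursion sends inputs that are all at least $y^*+\theta$ strictly below $y^*-\theta$, and conversely. This survives an error $O(\eta)$, so the all-plus and all-minus boundaries remain distinguishable.

*Algorithms.* Consider a family $(z,h,g_z)$, where $g_z$ is holomorphic in $|z|<2J_1$, real for real $z$, and $\|g_z\|\le\eta$. For $|z|\le z_0$, with $z_0$ small in terms of $\Delta$, the standard high-temperature cluster expansion [KP] gives $Z_G(z)\ne0$.

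On $[z_0,J_1]$ the unperturbed eigenvalue satisfies

$$|\Lambda_0(z)|=\frac{d\sinh2z}{\cosh2z+\cosh2x},\qquad\text{where}\quad x+d\operatorname{artanh}(\tanh z\tanh x)=h .$$

Since $|x|$ is non-increasing in $z$, the function $|\Lambda_0(z)|$ has positive derivative. Cauchy's estimate gives $\|\partial_zg_z\|=O(\eta)$. By the implicit function theorem, $\Lambda(z)-\Lambda_0(z)$ and its derivative are then $O(\eta)$. Hence $|\Lambda(z)|$ is strictly increasing on $[z_0,J_1]$.

Suppose that $J\le z_0$ or $|\Lambda(J)|<1$. By Lemma 2 and compactness, $Z_G(z)$ has no zeros in a complex neighborhood of $[0,J]$ that is independent of $G$. Also $|Z_G(z)|\le e^{O(n)}$ there. Barvinok's interpolation [Bar] recovers $\log Z_G(J)$ within $\xi$ from the first $O(\log(n/\xi))$ Taylor coefficients of $\log Z_G$ at $0$.

For Theorem 1 take $g_z=(z/J)g$, and for Theorem 3 take the family of Lemma 4. In both cases $z$ multiplies every local term except the field $h$. The $k$-th coefficient is therefore a sum over connected sets of at most $k$ terms. Inclusion–exclusion and exact computation on these sets give it in time $e^{O(k)}\mathrm{poly}(n)$, as in [PaR, MH]. This proves Theorem 1, and Theorem 2 follows by Lemma 4(1).

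For Theorem 3, note that

$$\Big|\beta^{-1}\log Z_G(\beta)-\big(2\,\mathrm{MaxCut}(G)-|E|\big)\Big|\le\varepsilon(n+|E|)+n(\log2+|h|)/\beta .$$

Max-Cut is APX-hard on cubic graphs [AK]. So hardness holds for all $\beta\ge\beta_1$, if $\beta_1$ is large and $\varepsilon$ is small. We may assume $|\Lambda_0(z_0)|<1<|\Lambda_0(\beta_1)|$. Apply the preceding arguments with $J_1=\beta_1$, and let $\beta_c$ be the unique point of $[z_0,\beta_1]$ where $|\Lambda|=1$. ∎

Section 3 constructs a potential for the tree recursion. Section 4 transfers it to general graphs and proves Lemma 2. Section 5 proves Lemma 3, and Section 6 proves Lemma 4.

## 3 The Recursion on the Infinite Tree

Let $F^0$ be the map (1) for $(J_0,h_0,0)$. Derivatives of $F$ are cumulants of bounded functions. Hence, on bounded sets, $F-F^0$ and its derivatives up to order four are $O(\eta)$. Since $F^0$ takes values in $\mathbb R\mathbf s$, the same is true of $F^\perp$.

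Put $J'=|f(|h_0|+dJ_0+2)|$, so that $J'<J_0$, and let

$$\mathcal K=\{M:\ |y(M)|\le J',\ \|M^\perp\|\le2\eta\}.$$

This set is convex, and $F$ maps $\mathcal K^d$ into $\mathcal K$.

*Proof of Lemma 1.* Every output of $F$ has $|y|\le J+\eta$ and $\|M^\perp\|\le2\eta$. For fixed $y$, the equation $M^\perp=F^\perp(y\mathbf s+M^\perp)$ is solved by contraction. Its solution, with its derivatives in $y$, is $O(\eta)$. What remains is $y=f_d(y)+O_{C^3}(\eta)$, which has exactly one solution because $f_d$ decreases. The spectral claims follow by perturbing the rank-one operator $\Lambda_0\,\mathbf s\otimes y$. ∎

On $[-J_0,J_0]$ define

$$\psi(y)=\Big(\frac{\cosh2J_0-\cosh2y}{\sinh2J_0}\Big)^{1/2},\qquad\Theta(y_1,\dots,y_d)=\psi\Big(f\big(h_0+\textstyle\sum_ky_k\big)\Big)\sum_k\psi(y_k).$$

A direct computation gives

$$-f'(x)=\frac{\sinh2J_0}{\cosh2J_0+\cosh2x}=\psi(f(x))^2 .\tag{2}$$

**Lemma 5.** *If $|\Lambda_0|<1$, then $\max\Theta<1$. If $|\Lambda_0|=1$, then $\Theta(y^*,\dots,y^*)=1$ and $\Theta\le1-c\sum_k(y_k-y^*)^2$.*

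*Proof.* By (2), the first factor of $\Theta$ is log-concave. Also $\psi''<0$. So $\log\Theta$ has negative definite Hessian, and its maximizer is an interior point $(y,\dots,y)$. With $y'=f_d(y)$, stationarity reads

$$\sinh2y=d\psi(y)^2\sinh2y' .$$

Note that $|\Lambda_0|=d\psi(y^*)^2$. If this equals $1$, then $y^*$ is stationary, which proves the second claim.

Now let $|\Lambda_0|<1$. The point $y^*$ lies between $y$ and $y'$. If $d\psi(y)^2\ge1$, then $|y'|\le|y|$, so $|y^*|\le|y|$ and $|\Lambda_0|\ge1$, a contradiction. Hence $d\psi(y)^2<1$ and $|y|\le|y'|$. Therefore $\max\Theta=d\psi(y)\psi(y')<1$. ∎

For messages, write $\varphi\succeq0$ if $\varphi(+,\omega')\ge\varphi(-,\omega)$ for all $\omega,\omega'$. Every message satisfies $-\|\varphi\|\mathbf s\preceq\varphi\preceq\|\varphi\|\mathbf s$.

**Lemma 6.** *Suppose $|\Lambda|<1$. There are $\vartheta<1$ and a $C$-Lipschitz map $M\mapsto\Phi_M$ from $\mathcal K$ to messages, such that $\Phi_M=\psi(y(M))\mathbf s+O(\eta)$ and*

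$$-DF(M_1,\dots,M_d)[\Phi_{M_1},\dots,\Phi_{M_d}]\ \preceq\ \vartheta\,\Phi_{F(M_1,\dots,M_d)} .\tag{3}$$

*Proof.* If $|\Lambda_0|<1$, take $\Phi_M=\psi(y(M))\mathbf s$ and use Lemma 5. So assume $\Lambda_0=-1$, and put $\vartheta=|\Lambda|$.

Write $M=M^*+me+r$ with $\ell(r)=0$. On $\mathcal K$ we have $\|r\|=O(\eta)$. Define

$$\Phi'_M=\psi(y^*+m)\,e+m\,w,\qquad\Phi_M=\Phi'_M-L\|r\|\,e ,$$

where the message $w=O(\eta)$ and the large constant $L$ are chosen below. Let

$$\mathcal R=|\Lambda|\,\Phi'_{F(M_1,\dots,M_d)}+DF(M_1,\dots,M_d)[\Phi'_{M_1},\dots,\Phi'_{M_d}] .$$

First suppose that all $r_k$ vanish. Put $y_k=y^*+m_k$ and $x=h_0+\sum_ky_k$. As a function of $(m_1,\dots,m_d)$,

$$\mathcal R=\psi(f(x))\big(1-\Theta(y_1,\dots,y_d)\big)\mathbf s+O_{C^2}(\eta).\tag{4}$$

The main term and its gradient vanish at the origin. Also $\mathcal R(0)=0$ exactly, because $Ke=\Lambda e$.

By symmetry, all partial derivatives of $\mathcal R$ at the origin are equal. Their common value is $v+(K-\Lambda^2)w/d$, where $v=O(\eta)$ is the value for $w=0$. The operator $K-\Lambda^2$ is within $O(\eta)$ of $-(\mathbf s\otimes y+\mathrm{Id})$, so it has a bounded inverse. Choose $w=-d(K-\Lambda^2)^{-1}v$. The error in (4) now vanishes at the origin together with its gradient, so it is $O(\eta\sum_km_k^2)$.

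Restoring the $r_k$ and applying Lemma 5 gives

$$\mathcal R\succeq\Big(c\sum_km_k^2-C\sum_k\|r_k\|\Big)\mathbf s ,\tag{5}$$

with constants independent of $L$.

It remains to add the terms involving $L$. Since $-D_kF[e]\succeq c\,\mathbf s$, the inputs contribute at least $cL\sum_k\|r_k\|\,\mathbf s$.

The $r$-component of the output is $\Pi(F-M^*)$, where $\Pi=\mathrm{Id}-e\otimes\ell$. Since $\Pi\mathbf s=O(\eta)$, the first two derivatives of this component are $O(\eta)$. Its value and its $m_k$-derivatives vanish at the fixed point. Hence its norm is at most $C\eta\sum_k(m_k^2+\|r_k\|)$.

Add both contributions to (5). Choosing $L$ large and then $\eta$ small gives (3). ∎

## 4 Influences on General Graphs

### 4.1 The recursive coupling

An *instance* is a graph with ordinary edges and pinned dangling half-edges, of total degree at most $\Delta$. A *rooted instance* $I$ has one dangling half-edge without a pin, at its root $u$. Its message $M_I(p)$ is the logarithm of the partition function when that half-edge receives the pin $p$. The effective field on $u$ from everything else is at most $|h_0|+dJ_0+1$ in absolute value, so $M_I\in\mathcal K$.

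The *state* $T_v$ of a vertex consists of its spin and the variables on its ordinary edges. Let $u_1,\dots,u_j$ be the neighbors of $u$, where $j\le d$. Let $P^p$ be the law of $T_u=(b,\omega_1,\dots,\omega_j)$ under the pin $p$. Its density lies in $[c,C]$. Given $T_u$, the rest is distributed as the instance $I-u$ with pins $(b,\omega_k)$, whatever $p$ is.

Fix $p=(-,\omega)$ and $p'=(+,\omega')$. The ratio $dP^{p'}/dP^p$ is proportional to $e^{-2Jb+O(\eta)}$. It is therefore at most $1-c$ on $\{b=+\}$ and at least $1+c$ on $\{b=-\}$.

Let $\nu$ be the product of the positive and negative parts of $P^p-P^{p'}$, divided by their common mass. It is a measure on pairs $(\omega^+,\omega^-)\in\Omega^j\times\Omega^j$, with density in $[c,C]$ and mass at most $1$. For every bounded $a$,

$$(P^p-P^{p'})[a]=\int\big(a(+,\omega^+)-a(-,\omega^-)\big)\,d\nu .\tag{6}$$

We change the pins of $I-u$ one at a time. Let $I_k$ be $I-u$ rooted at $u_k$, with pins $(+,\omega_l^+)$ for $l<k$ and $(-,\omega_l^-)$ for $l>k$. At its root we compare $(-,\omega_k^-)$ with $(+,\omega_k^+)$. Suppressing the compared pins from the notation, define

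$$c_I(v)=\int\Big(\mathbf 1\{v\in\{u,u_1,\dots,u_j\}\}+\sum_kc_{I_k}(v)\Big)\,d\nu ,\tag{7}$$

with $c_{I_k}(u)=0$.

For any set $X$ of vertices, the total variation distance between the laws of $(T_v)_{v\in X}$ under $p$ and $p'$ is at most $\sum_{v\in X}c_I(v)$. If $X$ contains $u$ or some $u_k$, this holds because the distance is at most the mass of $\nu$. Otherwise it follows from (6), the triangle inequality and induction.

### 4.2 The error caused by cycles

In this subsection $j=d$. Let $N(p_1,\dots,p_d)$ be the logarithm of the partition function of $I-u$ with the indicated pins.

Let $\tau_k(p_k,p_k')$ be the total variation distance between the laws of $(T_{u_l})_{l\ne k}$ in $I-u$ under the pins $p_k$ and $p_k'$, with the other pins held at fixed reference values. Other values would reweight both laws by the same function, with range in $[c,C]$. So they would change the distance by at most a constant factor. Put

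$$\tau=\sum_k\mathbb E\,\tau_k\big((-,\omega),(+,\omega')\big).$$

By the triangle inequality, $\mathbb E\,\tau_k((s,\omega),(s',\omega'))\le2\tau$ for any signs $s,s'$. The total variation bound above and the lower bound on the density of $\nu$ give

$$\int\sum_k\sum_{l\ne k}c_{I_k}(u_l)\,d\nu\ \ge\ c\,\tau .\tag{8}$$

Let $M_k\in\mathcal K$ be the average of $M_{I_k}$ over independent samples of the variables $\omega_l^\pm$.

**Lemma 7.** *We have $\mathbb E\|M_{I_k}-M_k\|\le C\eta\tau$. Moreover, there is a number $N_0$ such that, for both signs $b$,*

$$\mathbb E\Big|N\big((b,\omega_1),\dots,(b,\omega_d)\big)-N_0-\sum_kM_k(b,\omega_k)\Big|\le C\eta\tau .$$

*Proof.* Suppose that $p_k$ and $p_k'$ have the same sign. Replacing one by the other changes $N$ by $\log\mathbb E[\rho(T_{u_k})]$, where $e^{-2\eta}\le\rho\le e^{2\eta}$ and the expectation is in $I-u$. Consequently:

> (∗) This increment changes by at most $C\eta\,\tau_l(p_l,p_l')$ when another pin $p_l$ is replaced by an arbitrary pin $p_l'$.

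For the first claim, resample the variable of one pin $l\ne k$, and let $D$ be the resulting change in $M_{I_k}$. By (∗), the oscillation of $D$ on each sign class is at most $C\eta\tau_l(p_l,p_l')$. By (∗) with $k$ and $l$ exchanged,

$$|D(+,\omega')-D(-,\omega)|\le C\eta\,\tau_k\big((-,\omega),(+,\omega')\big).$$

So the means of $D$ on the two classes differ by at most $C\eta\tau$. Thus $\mathbb E\|D\|\le C\eta\tau$, and summing over $l$ proves the claim.

For the second claim, let bars denote averages over the variables from $\Omega$. The definition of the $I_k$ gives the exact telescoping identity

$$\bar N(+,\dots,+)-\bar N(-,\dots,-)=\sum_k\big(\bar M_k(+)-\bar M_k(-)\big).$$

It therefore suffices to compare $N-\bar N(b,\dots,b)$ with $\sum_k(M_k(b,\omega_k)-\bar M_k(b))$. Expand the former by resampling $\omega_1,\dots,\omega_d$ in turn. Its $k$-th term is an averaged same-sign increment in pin $k$. The $k$-th term of the latter is the same increment with different pins elsewhere. By (∗), the two differ by at most $C\eta\tau$ in mean. ∎

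### 4.3 Bounding the total influence

Define the *defect* of a vertex by

$$\operatorname{def}_I(v)=\Delta-(\text{number of ordinary edges at }v)-\mathbf 1\{v=u\}.$$

In $I_k$, the defect of each $u_l$ with $l\ne k$ is larger by one than in $I$. All other defects are unchanged. Put

$$\operatorname{Cost}(I)=\sum_v\big(\delta+\kappa\operatorname{def}_I(v)\big)c_I(v),\qquad\Psi(I)=\Phi_{M_I}(p')-\Phi_{M_I}(p).$$

By Lemma 6, $\Psi(I)\in[c,C]$.

**Lemma 8.** *Suppose $|\Lambda|<1$. There are $\kappa>0$, depending only on $\Delta,J_0,h_0$, and $\delta>0$, depending also on $\vartheta$, such that every rooted instance satisfies*

$$\operatorname{Cost}(I)\le\Psi(I)-\kappa\operatorname{def}_I(u).$$

*In particular, $|c_I|:=\sum_vc_I(v)\le C/\delta$.*

*Proof.* We induct on the number of vertices. Insert (7) into the definition of the cost and apply the inductive hypothesis to each $I_k$. Its term $-\kappa\operatorname{def}_{I_k}(u_k)$ cancels the defect charge that the indicator in (7) places on $u_k$. This leaves

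$$\operatorname{Cost}(I)\le\Delta\delta+\kappa\operatorname{def}_I(u)+\int\sum_k\Psi(I_k)\,d\nu-\kappa\int\sum_k\sum_{l\ne k}c_{I_k}(u_l)\,d\nu .\tag{9}$$

*Case 1: $j<d$.* This includes the base case $j=0$. For $k\le j$ let $y_k=y(M_{I_k})$, which varies by only $O(\eta)$ with the variables $\omega^\pm$. For $k>j$, let $y_k=\mp J_0$ for each additional pin of sign $\pm$ at $u$, and $y_k=0$ for each absent edge. Put $x=h_0+\sum_{k\le d}y_k$.

Telescoping shows that the effective field on $u$ is $x+O(\eta)$. Hence $\Psi(I)=2\psi(f(x))+O(\eta)$, and by (2) the mass of $\nu$ is $\psi(f(x))^2+O(\eta)$. Lemma 5 gives

$$\psi(f(x))\sum_{k\le j}\psi(y_k)\le1-c ,$$

because either a positive term has been dropped from $\Theta$, or some $y_k=\pm J_0$ is far from $y^*$. Therefore $\int\sum_k\Psi(I_k)\,d\nu\le\Psi(I)-c$. The claim follows from (9) for small $\kappa$ and $\delta$. This fixes $\kappa$.

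*Case 2: $j=d$, so $\operatorname{def}_I(u)=0$.* By the first part of Lemma 7, the Lipschitz property of $\Phi$, and (6),

$$\int\sum_k\Psi(I_k)\,d\nu\le(P^p-P^{p'})\Big[\sum_k\Phi_{M_k}(b,\omega_k)\Big]+C\eta\tau .$$

By the second part, $\|M_I-F(M_1,\dots,M_d)\|\le C\eta\tau$. For the same reason, $P^p$ and $P^{p'}$ are within $C\eta\tau$ in total variation of the laws defined by the integrand of (1). For those laws, the first term on the right is the increment of $-DF[\Phi_{M_1},\dots,\Phi_{M_d}]$ from $p$ to $p'$. Combining (3), (8) and (9) gives

$$\operatorname{Cost}(I)\le\Delta\delta+\vartheta\,\Psi(I)+(C\eta-c\kappa)\tau .$$

This is at most $\Psi(I)$ if $C\eta\le c\kappa$ and $\delta$ is a small multiple of $1-\vartheta$. The condition on $\eta$ does not involve $\vartheta$. ∎

*Proof of Lemma 2.* The argument for (6) applies to the integrand of (1), and shows that each $-D_kF$ preserves $\succeq$. So by (3), if $-\Phi_{M_k}\preceq\varphi_k\preceq\Phi_{M_k}$ for all $k$, then $-\vartheta\Phi_F\preceq DF[\varphi_1,\dots,\varphi_d]\preceq\vartheta\Phi_F$. The depth-$R$ recursion therefore has derivative $O(\vartheta^R)$ at all inputs from $\mathcal K$. Since $\mathcal K$ is convex, uniqueness follows.

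For zero-freeness, let $\rho$ be the ratio of the complex to the real partition function of an instance. We show by induction on the number of vertices that $\rho\ne0$ and that

$$\big|\log\big(\rho(I^{p'})/\rho(I^p)\big)\big|\le L\varepsilon\,|c_I|\tag{10}$$

for a large constant $L$. Here $I^p$ is $I$ with pin $p$ at the root.

Condition an instance on the state of any vertex $u$. Then $\rho=\mathbb E[e^{O(\varepsilon)}\rho(I-u;T_u)]$. Any two values of $T_u$ are joined by at most $2\Delta$ pin replacements, each of which changes a sign. By (10) and Lemma 8, $\rho(I-u;T_u)=\rho_0e^{a(T_u)}$ with $\rho_0\ne0$ and $\|a\|=O(L\varepsilon/\delta)$. For small $\varepsilon$ this gives $\rho\ne0$ and

$$\log(\rho/\rho_0)=\mathbb E\,a+O\big(\varepsilon+(L\varepsilon/\delta)^2\big).$$

Apply this at the root, for both pins. By (6), (7) and the inductive hypothesis,

$$|(P^p-P^{p'})[a]|\le L\varepsilon\int\sum_k|c_{I_k}|\,d\nu\le L\varepsilon\,(|c_I|-c).$$

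Choosing $L$ large and then $\varepsilon$ small proves (10). ∎

## 5 NP-Hardness Results

We prove Lemma 3, so $\Lambda_0=-1$ and $\Lambda<-1$. Fix a small $\theta>0$, and take $\eta$ small in terms of $\theta$. Let $F_t$ be the recursion with field $h+t$, where $|t|\le\eta$.

In the coordinate $\int dy/\psi(y)$, the map $f_d$ has derivative $-\Theta(y,\dots,y)$. Lemma 5 then has two consequences. The iterates of $f_d$ converge to $y^*$, and $f_d\circ f_d-\mathrm{id}$ has a zero of order exactly three at $y^*$. From the first, by monotonicity of the base recursion and continuity, there is $R_0$ such that:

> (†) Every recursion of depth at least $R_0$, built from maps $F_t$ and started in $\mathcal K$, ends within $\theta$ of $M^*$.

For $M\in\mathcal K$ define $\hat M$ by $e^{M(s,\omega)}=\sum_be^{-Jsb+\hat M(b,\bar\omega)}$. This is possible because $J'<J_0$. The map $M\mapsto\hat M$ is smooth, and $\hat M=f^{-1}(y(M))\,b+O(\eta)$ up to a constant. Put

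$$\zeta(M,M')=\sum_{b,b'}\mathbb E\exp\big(-Jbb'+\hat M(b,\omega)+\hat M'(b',\bar\omega)\big).$$

We call the normalized integrand the *edge law* of $(M,M')$. Let $S(M,M')$ be the mean of $(b-b')/2$ under it.

### 5.1 The phases

A *phase with field $t$* is a pair $(M,M')\in\mathcal K^2$ with $M=F_t(M')$ and $M'=F_{-t}(M)$. Given $t$, $y(M)$ and $y(M')$, the $\perp$-components are determined by contraction. Consequently, any sequence of pairs that solve these equations with vanishing error has a subsequence converging to a phase.

**Lemma 9.**

1. *Besides $(M^*,M^*)$, there are at most two phases with field $0$, of the form $(M_+,M_-)$ and $(M_-,M_+)$. If they exist, then $S(M_+,M_-)\ne0$ and $\zeta(M_+,M_+)\,\zeta(M_-,M_-)<\zeta(M_+,M_-)^2$.*
2. *There is $\chi>0$, depending on the system, such that every phase with sufficiently small $|t|$ and $|S|$ satisfies $S=-\chi't$ for some $\chi'\in[\chi/2,2\chi]$.*

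*Proof.* Eliminating the $\perp$-components and then $y(M')$ leaves the equation $f_d(f_d(y))-y+O_{C^3}(\eta)=0$. Its third derivative does not vanish near $y^*$. By (†) and Rolle's theorem there are at most three solutions. By Lemma 1, only one has $M=M'$.

Since $F^\perp$ is $O(\eta)$-Lipschitz, $M_+-M_-$ is a nonzero multiple of $\mathbf s+O(\eta)$. Near $(M^*,M^*)$, the derivative of $S$ in a direction $(D,-D)$ with $D=\mathbf s+O(\eta)$ is

$$-\tfrac d2\operatorname{Var}(b-b')+O(\theta+\eta)<0 .\tag{11}$$

Integrating from $(M_-,M_+)$ to $(M_+,M_-)$ shows that $S(M_+,M_-)\ne0$.

Similarly, differentiate $\log\zeta$ once in each argument in the direction $\hat M_+-\hat M_-$. The result is a positive multiple of $\operatorname{Cov}(b,b')+O(\eta)$, which is negative. Integrating proves the inequality in part 1.

For part 2, compactness and part 1 place the phase near $(M^*,M^*)$. The operators $\mathrm{Id}\pm K$ are invertible. So the implicit function theorem gives a single branch there, namely $(M^*+tD,\,M^*-tD)+o(t)$, with $D=(\mathrm{Id}+K)^{-1}\partial_hF$. Since $\partial_hF=-\mathbf s/d+O(\eta)$,

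$$D=\frac{1+O(\eta)}{d\,(|\Lambda|-1)}\,e+O(1).$$

As $0<|\Lambda|-1=O(\eta)$, this is a positive multiple of $\mathbf s+O(\eta)$. By (11), $dS/dt<0$ at $t=0$. ∎

### 5.2 The gadget

There are $\Delta$-regular graphs of arbitrarily large girth whose nontrivial eigenvalues have modulus at most $\Delta-0.1$. Indeed, a random regular graph satisfies the eigenvalue bound with probability $1-o(1)$ [Fri], and has any prescribed lower bound on its girth with probability bounded away from zero.

Let $G_n$ be the bipartite double covers of such graphs, with $n$ vertices and girth tending to infinity. Each has an automorphism exchanging its sides. Define the staggered magnetization

$$S(\sigma)=\frac1n\Big(\sum_{v\text{ left}}\sigma_v-\sum_{v\text{ right}}\sigma_v\Big).$$

For fixed $0\le\gamma\le\eta/4$ and $0\le a\le1$, let $\mu_{\gamma,a}$ be the Gibbs measure on spins and edge variables, tilted by $\exp(-\gamma n(S(\sigma)-a)^2)$. Put $t(\sigma)=2\gamma(a-S(\sigma))$.

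For a directed edge $uv$, let $M^R_{uv}$ be the message of the depth-$R$ tree behind $u$. Its boundary pins are read from the configuration. Its field is $h+t(\sigma)$ on the left side and $h-t(\sigma)$ on the right.

**Lemma 10.** *There is a slowly growing $R=R(n)\to\infty$ such that the following holds with $\mu_{\gamma,a}$-probability $1-o(1)$. There is a phase $(M,M')$ with field $t(\sigma)+o(1)$ such that $S(\sigma)=S(M,M')+o(1)$, and $(M^R_{uv},M^R_{vu})=(M,M')+o(1)$ for all but $o(n)$ edges $uv$ with $u$ on the left.*

*Proof.* *The messages almost solve the recursion.* For an edge $uv$, let $\mathcal F_R$ be generated by everything outside its two depth-$R$ trees, including the variables on the boundary edges. Given $\mathcal F_R$, the tilt acts on these trees as the staggered field $t(\sigma)$, up to an error $\Delta^{O(R)}/n$. So the conditional law of $(\sigma_u,\sigma_v)$ is given by the edge law of $(M^R_{uv},M^R_{vu})$, up to that error.

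The conditional means of $\sigma_u$ and $\sigma_v$ form backward martingales. Let $b_R$ be the sum of their mean squared increments, averaged over edges. Then $\sum_Rb_R\le2$.

For fixed $\perp$-components, the two means of the edge law are a bi-Lipschitz function of $(y(M),y(M'))$. Indeed, at $\eta=0$ they are the mean parameters of an exponential family with natural parameters $f^{-1}(y(M))$ and $f^{-1}(y(M'))$.

Let $a_R$ be the average of $\mathbb E\|M^{R+1}_{uv}-M^R_{uv}\|^2$ over directed edges. Since $F_t^\perp$ is $O(\eta)$-Lipschitz,

$$a_R\le Cb_R+C\eta^2a_{R-1}+\Delta^{O(R)}/n .$$

If $R_1\to\infty$ slowly, then $\sum_{R\le2R_1}a_R=O(1)$. Hence some $R\in[R_1,2R_1]$ has $a_R=o(1)$. With high probability, the messages $M^R_{uv}$ then satisfy the recursion on $G_n$ with root mean square error $o(1)$.

*They are almost constant in each direction.* Let $D_{uv}$ be $M^R_{uv}$ minus the average message in the same direction, and write $\|\cdot\|_2$ for the root mean square. By (†), $D_kF_{\pm t}=-\frac1d\,\mathbf s\otimes y+O(\theta+\eta)$ on the relevant inputs. Therefore

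$$D_{uv}+\frac1d\sum_{w\sim u,\,w\ne v}y(D_{wu})\,\mathbf s=E_{uv},\qquad\|E\|_2\le o(1)+C(\theta+\eta)\|D\|_2 .\tag{12}$$

Put $y_{uv}=y(D_{uv})$ and $Y_u=\sum_{w\sim u}y_{wu}$. Applying $y$ to (12) for both $uv$ and $vu$ gives

$$(d^2-1)\,y_{uv}=-dY_u-Y_v+d^2y(E_{uv})+d\,y(E_{vu}).$$

Sum over $u\sim v$. With $\mathsf A$ the adjacency matrix, this gives $\|(\Delta+\mathsf A)Y\|_2\le C\|E\|_2$. The vector $Y$ sums to zero on each side, so the eigenvalue bound gives $\|Y\|_2\le C\|E\|_2$. Substituting back gives $\|D\|_2\le C\|E\|_2$.

For small $\theta$ and $\eta$, (12) now forces $\|D\|_2=o(1)$. The two average messages solve the phase equations with error $o(1)$, so they are within $o(1)$ of a phase.

*The magnetization.* Let $X_{uv}=\sigma_u-\sigma_v-\mathbb E[\sigma_u-\sigma_v\mid\mathcal F_R]$. For an edge far from $uv$, the corresponding variable is within $o(1)$ of an $\mathcal F_R$-measurable one. So the two have covariance $o(1)$. The average of $X_{uv}$ over edges therefore tends to zero in $L^2$, which gives $S(\sigma)=S(M,M')+o(1)$. ∎

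**Lemma 11.** *The phases $(M_+,M_-)$ and $(M_-,M_+)$ exist. Under the untilted Gibbs measure, each occurs in Lemma 10 with probability $\frac12-o(1)$.*

*Proof.* By Lemmas 9 and 10 and the automorphism, it suffices to exclude $(M^*,M^*)$. Suppose that along a subsequence, $S(\sigma)=o(1)$ with probability bounded away from zero.

Fix $0<\gamma<\min(\eta/4,\,1/(4\chi))$ and a sufficiently small $a>0$. The event $S(\sigma)=o(1)$ has tilted weight at least $e^{-\gamma na^2-o(n)}Z_{G_n}$. Hence $|S(\sigma)-a|\le a+o(1)$ with high probability under $\mu_{\gamma,a}$.

Lemma 10 and compactness then give a phase with $0\le S\le2a$ and $t=2\gamma(a-S)$. By Lemma 9(2), $S\ge0$ forces $t\le0$, that is, $S\ge a$. The same lemma gives $S\le2\chi|t|\le4\chi\gamma a<a$, a contradiction. ∎

### 5.3 The reduction

*Proof of Lemma 3.* By Lemmas 10 and 11, boundaries at arbitrarily large depth produce messages near $M_+$ and near $M_-$. So uniqueness fails.

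Fix $k$, and cut $3k$ uniformly random edges $u_iv_i$ of $G_n$, with $u_i$ on the left. Let $\mathcal W$ be the partition function of the cut graph, without Ising factors on the cut edges. We regard it as a function of the spin and edge variable $(b_i,\omega_i)$ at $u_i$ and $(b_i',\omega_i')$ at $v_i$.

With high probability the depth-$R$ trees around the chosen edges are disjoint and non-adjacent. Conditioning on their exterior gives the exact identity

$$\frac{\mathcal W}{Z_{G_n}}=\mathbb E_{\mu_{0,0}}\prod_i\frac{\exp\big(\hat M^R_{u_iv_i}(b_i,\omega_i)+\hat M^R_{v_iu_i}(b_i',\omega_i')\big)}{\zeta(M^R_{u_iv_i},M^R_{v_iu_i})} .$$

The factors lie in $[c,C]$. By Lemmas 10 and 11, we can therefore fix $n$ and the cut edges so that, for all values of its arguments, $\mathcal W$ is within a factor $2$ of a constant times

$$\sum_{\pm}\ \prod_i\exp\big(\hat M_\pm(b_i,\omega_i)+\hat M_\mp(b_i',\omega_i')\big).$$

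We now follow Sly's reduction [Sly10]. Given a cubic graph $H$, take one copy of this gadget for each vertex. For each edge of $H$, use $k$ cut edges from each of the two copies, joining left ends to left ends and right ends to right ends. The result $H'$ is simple and $\Delta$-regular, and its size is linear in that of $H$.

Each pair of new edges contributes $\zeta(M_+,M_-)^2$ if the two copies have different signs, and $\zeta(M_+,M_+)\zeta(M_-,M_-)$ otherwise. By Lemma 9, the ratio $\varrho$ of these contributions exceeds $1$. Hence

$$\log Z_{H'}=C_k|V(H)|+k\log\varrho\cdot\mathrm{MaxCut}(H)\pm(2\log2)\,|V(H)| ,$$

where $C_k$ depends only on the gadget. It is NP-hard to approximate Max-Cut on cubic graphs within $c_0|V(H)|$, for some $c_0>0$ [AK]. Taking $k$ large proves the lemma. ∎

## 6 Remaining Proofs

We prove Lemma 4 through a general way of removing small signed terms. Consider a space of *marks* with a measure of finite mass $Q$ and a measure-preserving involution. Suppose that

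$$Z_G=\sum_\sigma e^{-J\sum_{uv}\sigma_u\sigma_v}\sum_{E'\subseteq E}\int\prod_va\big(\sigma_v;(\alpha_{vu})_{uv\in E'}\big),\tag{13}$$

where the integral is over one mark for each edge of $E'$, and $\alpha_{vu}=\bar\alpha_{uv}$. The amplitude $a$ is bounded and symmetric in the marks. It may have either sign and may depend on the degree.

**Lemma 12.** *Suppose that $|a(b;\emptyset)-e^{hb}|\le\varepsilon$. Suppose also that there is a set $\mathcal N$ of marks, disjoint from $\bar{\mathcal N}$, such that $|a|\le\varepsilon$ whenever some argument lies outside $\mathcal N$. Then, for small $\varepsilon$, (13) is the partition function of a system $(J,h,g)$ with $\|g\|=O(\varepsilon^{1/(\Delta+1)})$. The constant depends on $\Delta$, $h$, $Q$ and $\|a\|$.*

*Proof.* Let $\Omega$ consist of pairs $(\alpha,\xi)$, where $\alpha$ is a mark drawn from the normalized measure and $\xi$ is a uniform sign fixed by the involution. Put $t=\varepsilon^{1/(\Delta+1)}$. Let $w=t$ on $\mathcal N$, $w=1/t$ on $\bar{\mathcal N}$, and $w=1$ elsewhere, so that $w(\alpha)w(\bar\alpha)=1$. Define

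$$e^{hb+g_k}=\sum_{X\subseteq[k]}a\big(b;(\alpha_l)_{l\in X}\big)\prod_{l\in X}\xi_l\sqrt Q\,w(\alpha_l).\tag{14}$$

A term with $X\ne\emptyset$ is $O(t)$ if all its marks lie in $\mathcal N$, and is $O(\varepsilon t^{-\Delta})=O(t)$ otherwise. So $\|g\|=O(t)$.

In the product over vertices, averaging over the signs keeps exactly those terms in which each edge is selected by both endpoints or by neither. This recovers (13). ∎

*Proof of Lemma 4(1).* Give spin $2$ the sign $s_2=-1$, and every other spin the sign $s_i=+1$. Write

$$A_{ij}=A_0\,e^{-Js_is_j+\gamma(s_i+s_j)}(1+E_{ij}),$$

choosing $A_0$, $J$ and $\gamma=O(\varepsilon)$ so that $E_{ij}=0$ for $i,j\le2$.

The marks are triples $(i,j,\pm)$ with $\max(i,j)\ge3$. Each has mass $\frac12$, and the involution is $(i,j,\pm)\mapsto(j,i,\mp)$. Put $\phi_{(i,j,+)}=E_{ij}\mathbf 1_i$ and $\phi_{(i,j,-)}=\mathbf 1_i$. Expanding the product of the factors $1+E_{ij}$ gives (13), with

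$$a(b;\alpha_1,\dots,\alpha_r)=\lambda^{-1/2}e^{\gamma b\deg v}\sum_{i:\,s_i=b}\lambda_i\prod_l\phi_{\alpha_l}(i).$$

Lemma 12 applies, with $\mathcal N$ the marks whose first entry is at most $2$.

Here (14) takes the form of a sum over $i$ of products $\prod_l\varphi(i,\omega_l)$, where $\mathbb E\,\varphi(i,\omega)\varphi(j,\bar\omega)=1+E_{ij}$. So $F(M)$ depends on $M$ only through the vector

$$P(M)=\Big(e^{\gamma s_i}\,\mathbb E\big[\varphi(i,\omega)e^{M(s_i,\omega)}\big]\Big)_{i\in[q]},$$

taken up to scale. Write $F=\Gamma\circ P$. Then $P\circ\Gamma$ is the usual recursion $m_i\mapsto\sum_jA_{ij}\lambda_jm_j^d$. The derivatives of the two compositions at corresponding fixed points have the same nonzero eigenvalues. ∎

*Proof of Lemma 4(2).* Take the trace in the $\mathsf Z$-basis. For a basis vector $|\sigma\rangle$ put $\mathsf D_v=\mathsf Z_v-\sigma_v$, so that

$$\mathsf Z_u\mathsf Z_v=\sigma_u\sigma_v+\sigma_u\mathsf D_v+\mathsf D_u\sigma_v+\mathsf D_u\mathsf D_v .$$

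The first term gives the Ising factor in (13), with $J=\beta$.

Write $W=\sum_{i,j}W^{ij}\,\mathsf E_i\otimes\mathsf E_j$ in terms of the four matrix units. The remaining edge terms in the exponent are the sum of $\mathsf P\otimes\mathsf P'+\mathsf P'\otimes\mathsf P$ over the pairs

$$\{\sigma\,\mathrm{Id},\,-\beta\mathsf D\},\qquad\{\mathsf D,\,-\beta\mathsf D/2\},\qquad\big\{\sqrt\varepsilon\,\mathsf E_i,\ -\beta W^{ij}\mathsf E_j/(2\sqrt\varepsilon)\big\}.$$

Each matrix is evaluated using the spin of the vertex on which it acts. Treat the members of these pairs as labels, with the involution exchanging the two members of a pair. Divide all the matrices by a constant $C_0$, so that they have norm at most $1$ for $|\beta|<2\beta_1$.

Expand the exponential as a Dyson series in these edge terms. The result has the form (13). A mark is a nonempty finite set of labelled times in $[0,1]$, with weight $C_0^2$ per point, so the total mass is finite. The amplitude is the $(b,b)$ entry of the time-ordered product of the matrices at $v$, interleaved with the evolution generated by $h\mathsf Z-\beta U$. It is bounded, and $a(b;\emptyset)=e^{hb}+O(\varepsilon)$.

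Let $\mathcal N$ consist of the marks all of whose labels are $\sigma\,\mathrm{Id}$. It is disjoint from $\bar{\mathcal N}$. Suppose that some mark at $v$ lies outside $\mathcal N$.

- If a matrix from the third kind of pair occurs, the amplitude is $O(\sqrt\varepsilon)$.
- Otherwise all the matrices are diagonal, and one is a multiple of $\mathsf D$, which annihilates $|b\rangle$. The amplitude then vanishes when $U=0$, and is $O(\varepsilon)$ in general.

So Lemma 12 applies. The bounds are uniform for $|\beta|<2\beta_1$, and (14) is holomorphic in $\beta$ and real for real $\beta$. ∎
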